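\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\HK}{\mathcal H_{\mathcal K}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\bA}{\mathbf A}
\newcommand{\bE}{\mathbf E}
\newcommand{\bF}{\mathbf F}
\newcommand{\bG}{\mathbf G}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\aco}{aco}
\DeclareMathOperator{\conv}{conv}

\title{The Price of Width in Wahkon Networks:\\ An Exact Minimax Rate at Every Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

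\begin{document}
\maketitle

\begin{abstract}
Wahkon networks are deep superpositions of learned univariate link functions, regularized by the sum of their squared RKHS norms. Their known convergence rate contains a power of the product of all layer widths. We remove this factor and determine what unlimited width costs. For norm-bounded networks with $D$ inputs and links of Sobolev order $\alpha>7/2$, the penalized estimator has stochastic error $O(n^{-1+2D/((D+1)(2\alpha+1))})$ at every fixed depth, uniformly over all widths and design distributions. A lower bound shows that this is the exact minimax rate for wide networks of any depth $L\ge2$, with no logarithmic gap. In two-layer networks the minimax risk grows as the square root of the width and then stops growing at an explicit critical width. For every $\alpha>3/2$, the best exponent valid in all input dimensions is $(2\alpha-1)/(2\alpha+1)$, up to the endpoint.
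\end{abstract}

\section{Introduction}\label{sec:introduction}

Neural networks are usually made much wider than the target function requires, and a norm penalty is trusted to control the surplus. Nonparametric theory explains this practice only in part. Fast rates for deep models typically count units or parameters, while bounds that depend only on norms typically stop at $n^{-1/2}$. The gap matters most when the activation functions are learned, because each new unit then brings infinite-dimensional parameters with it.

We study this question for the Wahkon network of \citet{chen2026}, a deep Kolmogorov--Arnold network whose links lie in a reproducing kernel Hilbert space (RKHS). Their convergence theorem gives the stochastic error $(A_D/n)^{2\alpha/(2\alpha+1)}$, where $\alpha$ is the smoothness of the links and $A_D$ is a power of the product of the widths. They overparameterize in their experiments and remark that the product is pessimistic there. They give no lower bound.

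This article makes three contributions. First, we prove a \emph{width-free oracle inequality}. For $\alpha>7/2$ its stochastic term is
\[
n^{-1+\frac{2D}{(D+1)(2\alpha+1)}},
\]
and depth enters only the constant. For all $\alpha>3/2$ we obtain every exponent below $(2\alpha-1)/(2\alpha+1)$. Second, we prove a \emph{matching lower bound}. It shows that the displayed rate is exact, and that the univariate rate $n^{-2\alpha/(2\alpha+1)}$ is unattainable over wide networks as soon as $D\ge2$. Third, for Kolmogorov's original two-layer form and $\alpha>7/2$, we find the minimax risk at \emph{every width}, including the point at which it saturates.

\section{Background and Motivation}\label{sec:background}

\paragraph{Kolmogorov--Arnold Networks}
These networks \citep{liu2024} alternate learned univariate maps with sums. For nested additive models of fixed architecture, the univariate rate goes back to \citet{horowitz2007}. \citet{liu2025} obtain it up to a logarithm for two-layer spline networks with a fixed number of units. \citet{zhang2024} bound the entropy of deep networks at radius $\delta$ by a multiple of $\delta^{-2}$ that depends only logarithmically on the widths. Bounds of that order do not give rates faster than $n^{-1/2}$.

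\paragraph{The Wahkon Rate}
Let the widths be $D_0,\dots,D_L$. \citet[Theorem~5.1]{chen2026} assume that each link in layer $l$ has RKHS norm at most $C_\phi D_l^{-\beta}$ and that RKHS balls have entropy $O(\delta^{-1/\alpha})$. They bound the squared error by
\begin{equation}\label{eq:old}
O_p\bigl(\Delta_{\rm approx}^2+\lambda_n+A_Dn^{-1}\lambda_n^{-1/(2\alpha)}\bigr),
\qquad A_D=\Bigl(\prod_{l=0}^LD_l\Bigr)^{(\alpha+1-\beta)/\alpha}.
\end{equation}
Here $\lambda_n$ is the penalty level and $\Delta_{\rm approx}^2$ is the error of the best network, whose sum of squared link norms is taken to be $O(1)$ in their proof. With $\beta=1$ and hidden widths $W$, the bound no longer tends to zero once $W\ge n^{1/(L-1)}$.

\paragraph{Other related works}
For shallow networks with fixed ReLU-type activations, sharp entropy bounds and fast width-free rates are known \citep{siegel2021,parhi2021,yang2023}. \citet{huang2026} describe fast rates for deep, norm-constrained, overparameterized networks as largely open. Power series of smooth fixed activations give width-independent sample complexity in \citet{vardi2022} and width-independent compression in \citet{wang2026}. Our polynomial expansion of the links is in the same spirit. We also use the multiscale approach to the entropy of convex hulls \citep{carl1999,siegel2021} and the Gaussian chain rule of \citet{maurer2016}. The lower bound uses nearly orthogonal ridge functions, as in \citet{klusowski2017} and \citet{siegel2021}. The main new step is an approximation property that passes through a layer of arbitrary width with no loss in its rate.

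\section{The Wahkon Network}\label{sec:method}

\subsection{Network Architecture}

We observe independent copies $(x_i,y_i)$, $i\le n$, of $(X,Y)$, where $Y=\eta(X)+\xi$ and $X\in\Omega=[0,1]^D$. Fix a depth $L\ge2$ and widths $D_0=D,D_1,\dots,D_L=1$. The hidden widths may depend on $n$. A collection of links $\theta=(\phi^{(l)}_{jk})$ in an RKHS $\HK$ of functions on $\RR$ defines
\[
x^{(0)}=x,\qquad x^{(l)}_j=\sum_{k=1}^{D_{l-1}}\phi^{(l)}_{jk}\bigl(x^{(l-1)}_k\bigr),\qquad \eta_\theta(x)=x^{(L)}_1 .
\]
The norm of layer $l$ is given by $\|\Phi^{(l)}\|^2=\sum_{j,k}\|\phi^{(l)}_{jk}\|_{\HK}^2$.

\subsection{Penalized Estimation}

For $\lambda_l\ge0$, the Wahkon criterion is
\[
\mathcal L(\theta)=\sum_{i=1}^n[y_i-\eta_\theta(x_i)]^2+nJ(\theta),\qquad J(\theta)=\sum_{l=1}^L\lambda_l\|\Phi^{(l)}\|^2 .
\]
As in \eqref{eq:old}, the links obey norm bounds. Let $\Theta$ be any nonempty subset of
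\begin{equation}\label{eq:class}
\Theta(B_1,\dots,B_L)=\{\theta:\|\Phi^{(l)}\|\le B_l\text{ for all }l\},\qquad\text{where }\max_{l\le L}B_1\cdots B_l\le B .
\end{equation}
The estimator is $\widehat\eta=\eta_{\widehat\theta}$, for any measurable $\widehat\theta\in\Theta$ with $\mathcal L(\widehat\theta)\le\inf_\Theta\mathcal L+1$.

Two examples satisfy \eqref{eq:class} with $B$ independent of the hidden widths. The first is $B_l=b$, the ball associated with the penalty. The second is the class in \eqref{eq:old} with $\beta\ge1$. There one may take $B_l=C_\phi(D_{l-1}D_l)^{1/2}D_l^{-\beta}$, so that
\begin{equation}\label{eq:beta}
B_1\cdots B_l=C_\phi^l\,(D/D_l)^{1/2}\prod_{i=1}^lD_i^{1-\beta}.
\end{equation}
For $\beta<1$ that class is covered for each fixed architecture. It is also covered uniformly in the widths after intersecting it with a ball $\Theta(b,\dots,b)$ that contains the best network, which leaves $\Delta_{\rm approx}$ unchanged.

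\section{Asymptotic Analysis}\label{sec:thm}

Write $\|\cdot\|_2$ for the norm of $L^2(P_X)$. The assumptions are listed in Appendix~\ref{app:prelim}. Besides \eqref{eq:class}, they require a bounded target, sub-Gaussian noise, and a continuous embedding of $\HK$ in the Sobolev space $H^\alpha(\RR)$ for some $\alpha>3/2$. The distribution of $X$ is arbitrary.

\begin{theorem}[Convergence rate]\label{thm:rate}
Under Assumptions~\ref{as:data}--\ref{as:kernel},
\[
\EE\|\widehat\eta-\eta\|_2^2\le4\inf_{\theta\in\Theta}\bigl\{\|\eta_\theta-\eta\|_2^2+J(\theta)\bigr\}+Cr_n ,
\]
where $r_n$ may be any of the following:
\begin{itemize}
\item[(a)] $r_n=n^{-1+\frac{2D}{(D+1)(2\alpha+1)}}$, if $\alpha>7/2$;
\item[(b)] $r_n=n^{-\nu}$, for any fixed $\nu<\frac{2\alpha-1}{2\alpha+1}$;
\item[(c)] $r_n=\sqrt{D_1}\,n^{-\frac{2\alpha}{2\alpha+1}}$, if $L=2$;
\item[(d)] $r_n=(S_D/n)^{\frac{2\alpha}{2\alpha+1}}$, where $S_D=1+(B_1\cdots B_L)^{1/\alpha}\sum_{l=1}^LD_{l-1}D_l$.
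\end{itemize}
The constant $C$ depends only on $D$, $L$, the constants in the assumptions and, in (b), on $\nu$. It does not depend on $n$, $P_X$, the $\lambda_l$ or the hidden widths.
\end{theorem}

The infimum corresponds to $\Delta_{\rm approx}^2+\lambda_n$ in \eqref{eq:old}. Part (a) is the main result. For $\alpha=4$ and $D=3$ it gives $n^{-5/6}$ at all widths, against $n^{-8/9}$ for a fixed architecture. The Gaussian kernel used in the experiments of \citet{chen2026} satisfies the embedding for every $\alpha$, so its stochastic error is $O(n^{-\nu})$ for every $\nu<1$, at all widths.

Part (d) follows from the usual layerwise covering argument and is included to cover narrow networks. For the class in \eqref{eq:old}, formula \eqref{eq:beta} gives $S_D\le1+CA_D\sum_lD_{l-1}D_l/\prod_lD_l$. Also $(S_D/n)^{2\alpha/(2\alpha+1)}\le\lambda+S_Dn^{-1}\lambda^{-1/(2\alpha)}$ for every $\lambda>0$. Hence, under our assumptions, (d) implies \eqref{eq:old} whenever $A_D\ge1$.

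To state the lower bound, define the \emph{critical width}
\[
W_n=n^{\frac{2(D-1)}{(D+1)(2\alpha+1)}} .
\]

\begin{theorem}[Minimax lower bound]\label{thm:lower}
Let $\alpha>3/2$ and $\HK=H^\alpha(\RR)$ with equivalent norms, as for a Mat\'ern kernel. Let $X$ be uniform on $\Omega$ and let $\xi\sim N(0,\sigma^2)$ be independent of $X$. Fix $b,\sigma>0$ and $L\ge2$, and put
\[
\mathfrak M_n=\inf_{\widetilde\eta}\ \sup\bigl\{\EE_\theta\|\widetilde\eta-\eta_\theta\|_2^2:\ \theta\in\Theta(b,\dots,b),\ \|\eta_\theta\|_\infty\le1\bigr\},
\]
where the infimum is over all estimators. For $n\ge8^{2\alpha+1}$ and all widths,
\[
\mathfrak M_n\ge c\,\sqrt{\min(D_1,W_n)}\ n^{-\frac{2\alpha}{2\alpha+1}},
\]
with $c>0$ independent of $n$ and of the hidden widths.
\end{theorem}

The quantity $\sqrt{W_n}\,n^{-2\alpha/(2\alpha+1)}$ equals the rate in Theorem~\ref{thm:rate}(a). The two theorems therefore combine as follows.

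\begin{corollary}[Exact rates]\label{cor:exact}
In the setting of Theorem~\ref{thm:lower}:
\begin{itemize}
\item[(i)] If $\alpha>7/2$ and $D_1\ge W_n$, then $\mathfrak M_n\asymp n^{-1+\frac{2D}{(D+1)(2\alpha+1)}}$ for every $L\ge2$ and all $D_2,\dots,D_{L-1}$.
\item[(ii)] If $L=2$, and either $\alpha>7/2$ or $D_1\le W_n$, then $\mathfrak M_n\asymp\sqrt{\min(D_1,W_n)}\,n^{-\frac{2\alpha}{2\alpha+1}}$.
\end{itemize}
The Wahkon estimator over $\Theta(b,\dots,b)$ attains these rates whenever $\max_l\lambda_l=O(n^{-2\alpha/(2\alpha+1)})$.
\end{corollary}

For large $D$, Theorem~\ref{thm:lower} also rules out every exponent $\nu>(2\alpha-1)/(2\alpha+1)$ in Theorem~\ref{thm:rate}(b).

An informal count explains the critical width. If $m$ units share a layer's norm equally, each varies over an interval of length about $m^{-1/2}$. The data resolve a link at scale $n^{-1/(2\alpha+1)}$, so each unit carries $N=m^{-1/2}n^{1/(2\alpha+1)}$ degrees of freedom. The total $mN$ grows as $\sqrt m$. But the resulting functions have frequency about $N$, and such functions of $D$ variables span only about $N^D$ dimensions. The two counts meet at $m=W_n$. Theorem~\ref{thm:rate}(a) shows that further layers cannot beat this count.

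\section{Conclusion}\label{sec:conclusion}

Under layerwise RKHS norm bounds, unlimited width has a limited statistical price. For $\alpha>7/2$ it multiplies the univariate minimax risk by exactly the order $\sqrt{W_n}$, which is at most $n^{1/(2\alpha+1)}$ in any dimension and is the same at every depth. The optimal rate is attained by a penalty level that ignores the architecture.

Several questions remain open. For $3/2<\alpha\le7/2$ we have found the best exponent common to all dimensions, but not the exponent for each fixed $D$. For $L\ge3$ we have not determined the risk at intermediate widths. Our constants depend on $D$ and $L$, and the results concern near-global minimizers of the criterion.

\appendix
\begin{center}{\large\bf Appendix}\end{center}

\section{Proofs of Main Results}

\subsection{Preliminary Material for the Proof of Theorem~\ref{thm:rate}}\label{app:prelim}

\begin{assumption}[Data]\label{as:data}
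The observations are i.i.d., $X\in\Omega=[0,1]^D$, $\|\eta\|_\infty\le C_\eta$, and $\EE(e^{u\xi}\mid X)\le e^{\sigma^2u^2/2}$ for all $u\in\RR$.
\end{assumption}

\begin{assumption}[Layer norms]\label{as:norms}
$\Theta\subset\Theta(B_1,\dots,B_L)$, where $B_l>0$ and $B_1\cdots B_l\le B$ for all $l\le L$.
\end{assumption}

\begin{assumption}[Kernel]\label{as:kernel}
For some $\alpha>3/2$ and $\kappa>0$, $\|\phi\|_{H^\alpha(\RR)}\le\kappa\|\phi\|_{\HK}$ for all $\phi\in\HK$.
\end{assumption}

Assumption~\ref{as:kernel} is more specific than the entropy condition behind \eqref{eq:old}, which it implies on bounded intervals. We use it to control a link on a short interval.

Let $\cF_0=\{\eta_\theta-\eta_\theta(0):\theta\in\Theta\}$, and let $\mathcal N$ denote covering numbers.

\begin{theorem}[Entropy bound]\label{thm:entropy}
Under Assumptions~\ref{as:norms} and~\ref{as:kernel}, the class $\cF_0$ is uniformly bounded by $C$. For every finitely supported probability measure $Q$ on $\Omega$ and every $\delta>0$,
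\[
\log\mathcal N(\delta,\cF_0,L^2(Q))\le CA\,\delta^{-1/s}
\]
in each of the following cases:
\begin{itemize}
\item[(a)] $\alpha>7/2$, $A=1$ and $s=\frac{2\alpha-1}4+\frac{2\alpha+1}{4D}$;
\item[(b)] $A=1$ and $\frac12<s<\frac{2\alpha-1}4$;
\item[(c)] $L=2$, $A=D_1^{(2\alpha+1)/(4\alpha)}$ and $s=\alpha$;
\item[(d)] $A=S_D$ and $s=\alpha$.
\end{itemize}
\end{theorem}

The proof occupies Sections~\ref{app:normal}--\ref{app:entropy}. We sort the units of a layer by size, group them in dyadic blocks, and split each link into a polynomial and a small remainder. All units of a layer are built from the same previous layer, so they can share one approximating subspace. The induction on depth keeps track of this shared subspace.

\paragraph{Notation.}
Put
\[
\tau=\alpha-\tfrac12>1,\qquad p=\lceil\alpha\rceil,\qquad \ell_m=1+\log_2m,
\]
and fix $0<\omega<\min(1,\tau-1)$. A dyadic number is one of $1,2,4,\dots$. For a univariate function, $\|\phi\|$ is the $H^\alpha(\RR)$ norm, multiplied by a constant so that $\|\phi'\|_\infty\le\|\phi\|$. Its unit ball is $\cS$. By Sobolev embedding, the H\"older norms on $\RR$ satisfy $\|\phi\|_{C^r}\le C\|\phi\|$ for noninteger $r<\tau$. We write $\aco$ for the uniformly closed symmetric convex hull. Sums and products of sets of functions are taken elementwise. Constants $C,c$ may depend on $D$, $L$, the constants in the assumptions and fixed exponents, and on nothing else.

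\subsection{Normalization}\label{app:normal}

\begin{lemma}[Scaling]\label{lem:scale}
Let $\phi\in H^\alpha(\RR)$ and $0<a\le a_0$, where $a_0$ is a constant. Then
\[
\phi(az)-\phi(0)=\sum_{r=1}^pc_rz^r+a^\tau\psi(z),\qquad|z|\le1,
\]
with $|c_1|\le Ca\|\phi\|$, $|c_r|\le Ca^{1+\omega}\|\phi\|$ for $r\ge2$, and $\|\psi\|\le C\|\phi\|$. In particular, $\phi(az)-\phi(0)=a\widetilde\phi(z)$ on $[-1,1]$ for some $\widetilde\phi$ with $\|\widetilde\phi\|\le C\|\phi\|$.
\end{lemma}

\begin{proof}
Let $\|\phi\|=1$. By a change of variables, the order-$\alpha$ Sobolev seminorm of $\phi(a\,\cdot)$ on $(-1,1)$ is at most $Ca^\tau$. The Bramble--Hilbert lemma, which also holds for fractional orders \citep{dupont1980}, gives a polynomial $P$ of degree at most $p$ with $\|\phi(a\,\cdot)-P\|_{H^\alpha(-1,1)}\le Ca^\tau$. Changing its constant term by $O(a^\tau)$ makes $P(0)=\phi(0)$. Let $a^\tau\psi$ be a Sobolev extension of the difference.

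Since $\phi\in C^{1+\omega}$, the polynomial $P(z)-\phi(0)-a\phi'(0)z$ is $O(a^{1+\omega})$ on $[-1,1]$, and hence so are its coefficients. For the last assertion, multiply the monomials by a fixed smooth cutoff.
\end{proof}

Call a network \emph{normalized} if its input is $z^{(0)}=x/\sqrt D$, its links vanish at $0$, and $\sum_{j,k}\|\phi^{(l)}_{jk}\|^2\le1$ in each layer. Denote its layer outputs by $z^{(l)}$. For a normalized network $\theta$ of the given architecture, define
\[
E_l(\theta)=\Bigl\{\sum_k\phi_k\bigl(z_k^{(l-1)}\bigr):\ \phi_k(0)=0,\ \sum_k\|\phi_k\|^2\le1\Bigr\},\qquad \cU_l=\bigcup_\theta E_l(\theta).
\]
Let $\cU_0$ consist of the $D$ coordinate functions. Each $E_l(\theta)$ is a symmetric convex set of functions on $\Omega$, and
\begin{equation}\label{eq:units}
z_k^{(l)}\in a_kE_l(\theta),\qquad a_k\ge0,\qquad\sum_ka_k^2\le1,
\end{equation}
where $a_k^2$ is the sum of the squared norms of the links entering unit $k$.

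By induction and Cauchy--Schwarz, every member of $\cU_l$ vanishes at $0$ and is $1$-Lipschitz for the maximum norm on $\Omega$. It therefore takes values in $[-1,1]$. Lemma~\ref{lem:scale} and $\sum_ka_k\|\phi_k\|\le1$ give
\begin{equation}\label{eq:hull}
\cU_{l+1}\subset C\conv(\cS\circ\cU_l),\qquad l\ge0,
\end{equation}
where for $l=0$ we use $a_k=D^{-1/2}$.

It suffices to study normalized networks, because
\begin{equation}\label{eq:reduce}
\cF_0\subset CB_1\cdots B_L\,\cU_L .
\end{equation}
To see this, start with $\mu_0=\sqrt D$, and suppose that $x_k^{(l-1)}=t_k+\mu_{l-1}z_k^{(l-1)}$ for constants $t_k$ and $\mu_{l-1}\le C$. The Sobolev norm is translation invariant. Lemma~\ref{lem:scale} thus gives
\[
\phi^{(l)}_{jk}\bigl(x_k^{(l-1)}\bigr)=\phi^{(l)}_{jk}(t_k)+\mu_{l-1}\widetilde\phi_{jk}\bigl(z_k^{(l-1)}\bigr),\qquad\sum_{j,k}\|\widetilde\phi_{jk}\|^2\le C^2B_l^2 .
\]
The same representation then holds in layer $l$ with $\mu_l=CB_l\mu_{l-1}$, which is bounded by Assumption~\ref{as:norms}. This proves \eqref{eq:reduce} and the boundedness of $\cF_0$.

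\subsection{Gaussian Widths and Shared Subspaces}

For a class $\cR$ of functions on $\Omega$, define its \emph{Gaussian width} by
\[
\rho(\cR)=\sup\Bigl(\EE\sup_{f\in\cR}\Bigl|\sum_iw_i\zeta_if(x_i)\Bigr|^2\Bigr)^{1/2}.
\]
Here the $\zeta_i$ are independent standard normal variables, and the outer supremum is over finitely many points $x_i\in\Omega$ and weights with $\sum_iw_i^2=1$. The functional $\rho$ is monotone, homogeneous and subadditive. It dominates the supremum norm of each member, and it is unchanged by $\aco$. It does not increase when all members are precomposed with one map $\pi:\Omega\to\Omega$.

\begin{lemma}\label{lem:width}
(i) If $\rho(\cR_k)\le r$ for $k\le m$, then $\rho(\bigcup_k\cR_k)\le C\ell_mr$ and
\[
\rho\Bigl(\Bigl\{\sum_kb_kf_k:f_k\in\cR_k,\ \sum_kb_k^2\le1\Bigr\}\Bigr)\le\sqrt m\,r .
\]
(ii) Let $\mathcal Z\subset\mathcal Z_1\times\mathcal Z_2$ be a set of pairs of functions on $\Omega$. Let $\Gamma_x(\psi;\cdot)$ be linear in an element $\psi$ of a Hilbert space. Suppose that, for all $x\in\Omega$, $z,z'\in\mathcal Z$ and $\|\psi\|\le1$,
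\[
|\Gamma_x(\psi;z(x))|\le\Lambda_0,\qquad|\Gamma_x(\psi;z(x))-\Gamma_x(\psi;z'(x))|\le\sum_{j=1}^2\Lambda_j|z_j(x)-z'_j(x)| .
\]
Then the functions $x\mapsto\Gamma_x(\psi;z(x))$, with $\|\psi\|\le1$ and $z\in\mathcal Z$, form a class of Gaussian width at most $\Lambda_0+C\sum_{j=1}^2\Lambda_j\rho(\mathcal Z_j-\mathcal Z_j)$.
\end{lemma}

\begin{proof}
(i) The supremum over $\cR_k$ is an $r$-Lipschitz function of $(\zeta_i)$ with mean at most $r$. Gaussian concentration and a union bound give the first claim. Cauchy--Schwarz gives the second.

(ii) This is a variant of the chain rule of \citet{maurer2016}. We use Talagrand's comparison theorem: if $(Y_z)$ is a centered Gaussian process and $\|X_z-X_{z'}\|_{\psi_2}\le\|Y_z-Y_{z'}\|_{L^2}$, where $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm, then
\[
\bigl(\EE\sup_{z,z'}|X_z-X_{z'}|^2\bigr)^{1/2}\le C\,\EE\sup_{z,z'}(Y_z-Y_{z'})
\]
\citep[Theorems~8.5.5 and~8.6.1]{vershynin2018}. Let $G_i(z)$ be the Riesz representer of $\Gamma_{x_i}(\cdot\,;z(x_i))$, and put $X_z=\|\sum_iw_i\zeta_iG_i(z)\|$. We must bound $\sup_zX_z$, and $\EE X_z^2\le\Lambda_0^2$ for each $z$. The norm of a centered Gaussian vector has sub-Gaussian norm at most $C$ times its $L^2$ norm. Hence
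\[
\|X_z-X_{z'}\|_{\psi_2}^2\le C\sum_iw_i^2\|G_i(z)-G_i(z')\|^2\le C\sum_{i,j}w_i^2\Lambda_j^2|z_j(x_i)-z_j'(x_i)|^2 .
\]
Now compare with $Y_z=C\sum_{i,j}\Lambda_jw_i\zeta_{ij}z_j(x_i)$, where the $\zeta_{ij}$ are independent standard normal variables.
\end{proof}

We use two special cases of (ii) repeatedly. The image of a Hilbert ball under a linear map has Gaussian width equal to its uniform bound. Also,
\begin{equation}\label{eq:prodwidth}
\rho(\cR\cR')\le C\rho(\cR)\rho(\cR').
\end{equation}

A \emph{family} $\bA=(A_\theta)$ is an indexed collection of sets of functions. A single set is regarded as a constant family. For real $M\ge0$, let $d_M(\bA)$ be the infimum of all $r$ with the following property. The index set can be split into at most $e^M$ cells, and for each cell there are a linear space $V$ of bounded functions and a class $\cR$ such that
\[
\dim V\le M,\qquad\rho(\cR)\le r,\qquad A_\theta\subset V+\cR\ \text{ for every $\theta$ in the cell}.
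\]
We call $M$ the \emph{budget}. Note that $d_0(\bA)=\rho(\bigcup_\theta A_\theta)$. For $\gamma>0$ put
\[
|\bA|_\gamma=\sup_{M\ge0}(1+M)^\gamma d_M(\bA).
\]
The following rules are immediate from the definition.
\begin{itemize}
\item Replacing each $A_\theta$ by $\aco A_\theta$ leaves $d_M$ unchanged, since $V+\aco\cR$ is closed and convex.
\item $d_{M+M'}(\bA+\bA')\le d_M(\bA)+d_{M'}(\bA')$, by intersecting the cells.
\item If the index set is first split into at most $e^{M'}$ cells, then $d_{M+M'}(\bA)$ is at most the largest value of $d_M$ on a cell.
\item To bound $|\bA|_\gamma$ up to a constant, it suffices to bound $d_0(\bA)$ and $M^\gamma d_{CM}(\bA)$ for dyadic $M$.
\end{itemize}

We also need a multiscale form of the definition. Let $|\bA|_\gamma\le1$, let $N$ be dyadic, and let $r>d_N(\bA)$. Then there are at most $e^{2N}$ cells, on each of which
\begin{equation}\label{eq:levels}
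A_\theta\subset\sum_{j\le N\text{ dyadic}}\mathcal B_j+\cR,\qquad\dim\mathcal B_j\le2j,\quad\rho(\mathcal B_j)\le Cj^{-\gamma},\quad\rho(\cR)\le r .
\end{equation}
The sets $\mathcal B_j$ and $\cR$ are symmetric and convex, and depend only on the cell. Indeed, intersect the partitions for the budgets $j=1,2,4,\dots,N$. Write $u\in A_\theta$ as $v_j+r_j\in V_j+\cR_j$, with $\cR_j=\aco\cR_j$, $\rho(\cR_j)\le j^{-\gamma}$ and $\rho(\cR_N)\le r$. For $j=1/2$ use $V_{1/2}=\{0\}$ and $\cR_{1/2}=\aco\bigcup_\theta A_\theta$. Then $v_j-v_{j/2}=r_{j/2}-r_j$ lies in $\mathcal B_j=(V_j+V_{j/2})\cap(\cR_j+\cR_{j/2})$, and the sum telescopes.

\begin{lemma}[Coding]\label{lem:code}
If $|\bA|_\gamma\le1$ and $K\ge0$, then $\bigcup_\theta A_\theta$ can be split into at most $e^K$ sets $\cU$ with $\rho(\cU-\cU)\le C(1+K)^{-\gamma}$.
\end{lemma}

\begin{proof}
Use \eqref{eq:levels} with $r=N^{-\gamma}$. By volume comparison, $\mathcal B_j$ is covered by at most $[3(N/j)^{\gamma+1}]^{2j}$ translates of $(j/N)^{\gamma+1}\mathcal B_j$. Over all cells and levels there are at most $e^{CN}$ choices. Each gives a translate of $\sum_j(j/N)^{\gamma+1}\mathcal B_j+\cR$, a set of Gaussian width at most $CN^{-\gamma}$. Take the largest dyadic $N$ with $CN\le K$. If there is none, use a single set.
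\end{proof}

\begin{lemma}[Products]\label{lem:prod}
Let $|\bG|_{\gamma'}\le1$ and $|\bA|_\gamma\le1$, with $0<\gamma'\le\gamma$. For dyadic $N\le M$, the family $\bG\bA=(G_\theta A_\theta)$ satisfies
\[
d_{CM}(\bG\bA)\le C\ell_N^{1+\gamma}N^{\gamma-\gamma'}M^{-\gamma}+Cd_N(\bG)\,d_0(\bA).
\]
\end{lemma}

\begin{proof}
We allocate budgets as in hyperbolic cross approximation. Expand $\bG$ by \eqref{eq:levels}. By \eqref{eq:prodwidth}, the remainder $\cR$ contributes the last term. For each of the $\ell_N$ levels $j$, approximate $\bA$ with budget $M_j=M/(j\ell_N)$, obtaining $A_\theta\subset V'_j+\cR'_j$. The products $\mathcal B_jV'_j$ span at most $2M/\ell_N$ dimensions, and
\[
\rho(\mathcal B_j\cR_j')\le Cj^{-\gamma'}M_j^{-\gamma}\le C\ell_N^\gamma N^{\gamma-\gamma'}M^{-\gamma}.
\]
Sum over $j$. The total number of cells is at most $e^{CM}$.
\end{proof}

Taking $N=M$ would lose a power of $\log M$. For sets with $m$ elements, the next lemma reduces the loss to a power of $\log m$, which the decay of the blocks will absorb.

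\begin{lemma}[Powers]\label{lem:power}
Let $m$ be dyadic. Let $A_\theta=\{u_1,\dots,u_m\}$, where the $u_k$ depend on $\theta$, and suppose $|\bA|_\gamma\le1$. For $2\le r\le p$, the family $\{u_1^r,\dots,u_m^r\}$ has $|\cdot|_\gamma\le C\ell_m^C$.
\end{lemma}

\begin{proof}
By homogeneity and induction on $r$, it suffices to prove the bound for $\{u_kv_k\}_{k\le m}$, where the family $\{v_k\}_{k\le m}$ also has $|\cdot|_\gamma\le1$. The bound for $d_0$ follows from \eqref{eq:prodwidth}. For dyadic $M\le m^2$, apply Lemma~\ref{lem:prod} with $N=M$.

For $M>m^2$, apply Lemma~\ref{lem:code} with $K=M/m$ to each $u_k$ and each $v_k$. This gives at most $e^{2M}$ cells. Fix one index in a cell, with functions $\widetilde u_k,\widetilde v_k$, and write
\[
u_kv_k=\widetilde u_kv_k+\widetilde v_ku_k-\widetilde u_k\widetilde v_k+(u_k-\widetilde u_k)(v_k-\widetilde v_k).
\]
On the cell, $\{\widetilde u_k\}$ and $\{\widetilde v_k\}$ are constant families with $|\cdot|_\gamma\le1$ and $d_m=0$. Lemma~\ref{lem:prod} with $N=m$ bounds $d_{CM}$ of the first two terms by $C\ell_m^{1+\gamma}M^{-\gamma}$. The third terms span at most $m$ dimensions. By \eqref{eq:prodwidth} and Lemma~\ref{lem:width}(i), the fourth terms form a class of Gaussian width at most $C\ell_m(m/M)^{2\gamma}\le C\ell_mM^{-\gamma}$.
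\end{proof}

\subsection{Piecewise Polynomial Approximation}

Split $[-1,1]$ into $K$ equal intervals, and let $\Pi_K$ be Lagrange interpolation of degree $p$ at equispaced nodes on each. This linear map has rank at most $CK$. Lemma~\ref{lem:scale} gives
\begin{equation}\label{eq:interp}
\|\psi-\Pi_K\psi\|_{L^\infty[-1,1]}\le CK^{-\tau}\|\psi\| .
\end{equation}

For $1/\eps\in\mathbb N$, split $\Omega$ into cubes of side $\eps$. Let $\cP_\eps$ be the space of functions that are polynomials of bounded degree on each cube. Like the constant $C$, the degree bound may grow from one occurrence to the next, so $\dim\cP_\eps\le C\eps^{-D}$. Call a class $\cG$ \emph{$t$-smooth} if $\rho(\cG)\le C$ and, for every $\eps$, $\cG\subset\cP_\eps+\cR_\eps$ with $\rho(\cR_\eps)\le C\eps^t$. This property passes to convex hulls and implies $|\cG|_{t/D}\le C$.

\begin{lemma}[Composition]\label{lem:comp}
Let $0\le l\le L$.

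(i) For each $u\in\cU_l$ and each $\eps$ there is a linear map $T:H^\alpha(\RR)\to\cP_\eps$ with $\|\psi\circ u-T\psi\|_\infty\le C\eps^\tau\|\psi\|$.

(ii) Let $t\in(1,\tau-1)$ be a noninteger and let $0<h\le1$. Let $\cU\subset\conv\cU_l$ satisfy $\rho(\cU-\cU)\le Ch$. Let $\psi\mapsto\chi_\psi$ be a linear map with
\begin{equation}\label{eq:chi}
\|\chi_\psi\|_{C^t}+h\|\chi_\psi'\|_{C^t}\le C\|\psi\| .
\end{equation}
Then $\{\chi_\psi\circ u:\psi\in\cS,\ u\in\cU\}$ is $t$-smooth, with constants independent of $h$.
\end{lemma}

\begin{proof}
We use induction on $l$. For (i), assume that every $u\in\cU_l$ is within $C\eps^\tau$ of $\cP_\eps$ in supremum norm. For (ii), assume that $\cU_l$ is $t$-smooth. Both hypotheses are trivial for $l=0$. By \eqref{eq:hull}, the conclusions for $l$ give the hypotheses for $l+1$; in (ii) take $\cU=\cU_l$, $h=1$ and $\chi_\psi=\psi$.

Let $P_0,\dots,P_p$ be the Lagrange polynomials for the nodes $0,\dots,p$, and put
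\[
\Gamma(\chi;y,z)=\chi(y+\eps z)-\sum_{i=0}^pP_i(z)\chi(y+\eps i).
\]
This vanishes when $\chi$ is a polynomial of degree at most $p$. Let $\pi$ send each point to the center of its cube. Write $u=\bar u+e$ with $\bar u\in\cP_\eps$, as the relevant hypothesis provides, and set $y=u\circ\pi$ and $z=(\bar u-y)/\eps$. Since $u$ is $1$-Lipschitz and $\|e\|_\infty\le C\eps$, we have $|z|\le C$. Moreover,
\begin{equation}\label{eq:three}
\chi(u)=\sum_{i=0}^pP_i(z)\chi(y+\eps i)+\Gamma(\chi;y,z)+[\chi(u)-\chi(u-e)] .
\end{equation}
The first term is linear in $\chi$. It lies in $\cP_\eps$, because on each cube $y$ is constant and $z$ is a polynomial.

(i) Take $\chi=\psi$. By Lemma~\ref{lem:scale}, $\psi$ is within $C\eps^\tau\|\psi\|$ of a polynomial of degree at most $p$ on $[y-C\eps,y+C\eps]$. This bounds the second term of \eqref{eq:three}. The third is at most $\|\psi\|\,\|e\|_\infty\le C\eps^\tau\|\psi\|$.

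(ii) Take $\chi=\chi_\psi$ with $\psi\in\cS$. Since $t>1$, we have $\|\chi'\|_\infty\le C$ and $\|\chi''\|_\infty\le C/h$. Lemma~\ref{lem:width}(ii) shows that the whole class has Gaussian width at most $C$.

The errors $e$ form a class of Gaussian width at most $C\eps^t$. For the third term of \eqref{eq:three}, apply Lemma~\ref{lem:width}(ii) in the variables $(u,e)$, with $\Lambda_0=C\eps^t$, $\Lambda_1=C\eps^t/h$ and $\Lambda_2=C$. Its Gaussian width is at most $C\eps^t$.

For the second term, we have on $\{|z|\le C\}$
\[
|\Gamma|\le C\eps^t,\qquad|\partial_y\Gamma|=|\Gamma(\chi';y,z)|\le C\eps^t/h,\qquad|\partial_z\Gamma|\le C\eps^t\min(1,\eps/h).
\]
These bounds follow from \eqref{eq:chi} by subtracting Taylor polynomials at $y$. Degree $\lfloor t\rfloor$ gives the first two and $|\partial_z\Gamma|\le C\eps^t$. Degree $\lfloor t\rfloor+1\le p$ gives $|\partial_z\Gamma|\le C\eps^{t+1}/h$. As $u$ varies in $\cU$, the differences of the functions $y$ have Gaussian width at most $Ch$. Those of $z=(u-e-u\circ\pi)/\eps$ have Gaussian width at most $C(h/\eps+1)$. Since $\min(1,\eps/h)(h/\eps+1)\le2$, Lemma~\ref{lem:width}(ii) again gives the bound $C\eps^t$.
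\end{proof}

\subsection{One Block of Units}

Let $\bE_l=(E_l(\theta))$, indexed by the normalized networks.

\begin{lemma}[Block bound]\label{lem:block}
Suppose $0<\gamma\le\tau$ and $|\bE_l|_\gamma\le C$. Let $m$ be dyadic. For each $\theta$ choose $u_1,\dots,u_m\in E_l(\theta)$, and put
\[
F_\theta=\Bigl\{m^{-1/2}\sum_{k=1}^m\psi_k(u_k):\sum_k\|\psi_k\|^2\le1\Bigr\}.
\]
Then for all $M>0$,
\begin{equation}\label{eq:block1}
d_M(\bF)\le C(m/M)^\gamma .
\end{equation}
If $t\in(1,\tau-1)$ is a noninteger with $t\le D\gamma$, then also
\begin{equation}\label{eq:block2}
d_M(\bF)\le C\min\bigl\{(m/M)^\tau,M^{-\tau/D}\bigr\}+C\ell_m^C\,m^{\gamma-t/D}M^{-\gamma}.
\end{equation}
\end{lemma}

\begin{proof}
We have $F_\theta\subset\conv(\cS\circ\cU_l)$ and $\rho(\cU_l)\le C$, so $d_0(\bF)\le C$ by Lemma~\ref{lem:width}(ii). It therefore suffices to bound $d_{CM}(\bF)$ for dyadic $M$. Put
\[
N=\min(m,M),\qquad h=(N/M)^\gamma\le1 .
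\]
Apply Lemma~\ref{lem:code} with $K=M/m$ to each $u_k$. This gives at most $e^M$ cells. On a cell, $u_k$ ranges over a set $\mathcal V_k\subset\cU_l$ with $\rho(\mathcal V_k-\mathcal V_k)\le Ch$. Fix one network $\widetilde\theta$ in the cell, with functions $\widetilde u_k$. We treat $\psi_k(\widetilde u_k)$ and $\psi_k(u_k)-\psi_k(\widetilde u_k)$ separately.

\emph{Step 1: fixed units.} The function $m^{-1/2}\sum_k\psi_k(\widetilde u_k)$ is linear in $(\psi_k)$. Lemma~\ref{lem:comp}(i) with $\eps\asymp M^{-1/D}$ approximates it linearly from a space of dimension at most $CM$, with uniform error $CM^{-\tau/D}$. If $M\ge m$, we may instead replace each $\psi_k$ by $\Pi_{M/m}\psi_k$. This also uses at most $CM$ dimensions, with uniform error $C(m/M)^\tau$. In both cases the errors form a linear image of a Hilbert ball, so their Gaussian width obeys the same bound. The contribution is at most
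\[
C\min\{(m/M)^\tau,M^{-\tau/D}\}\le C(m/M)^\gamma .
\]

\emph{Step 2: differences.} By Lemma~\ref{lem:width}(ii), the class $\{\psi(u)-\psi(\widetilde u_k):\psi\in\cS,\ u\in\mathcal V_k\}$ has Gaussian width at most $Ch$. By Lemma~\ref{lem:width}(i), the differences contribute at most $Ch\le C(m/M)^\gamma$. This proves \eqref{eq:block1}.

\emph{Step 3: a sharper bound for the differences.} Define
\[
\psi_h(y)=\int_0^1\psi(y+hv)\,dv,\qquad\chi_1=\frac{\psi-\psi_h}h,\qquad\chi_2=\psi_h' .
\]
Then
\begin{align*}
\chi_1(y)&=-\int_0^1(1-v)\psi'(y+hv)\,dv,& h\chi_1'(y)&=\psi'(y)-\psi_h'(y),\\
\chi_2(y)&=\int_0^1\psi'(y+hv)\,dv,& h\chi_2'(y)&=\psi'(y+h)-\psi'(y).
\end{align*}
Since $\|\psi'\|_{C^t}\le C\|\psi\|$, both $\chi_1$ and $\chi_2$ satisfy \eqref{eq:chi}. Let
\[
\cG=\aco\{\chi_i\circ u:\ i\in\{1,2\},\ \psi\in\cS,\ k\le m,\ u\in\conv\mathcal V_k\}.
\]
Lemma~\ref{lem:comp}(ii) applies for each $i$ and $k$, with the same spaces $\cP_\eps$. Lemma~\ref{lem:width}(i) then gives $|\cG|_{t/D}\le C\ell_m$. We have the identity
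\[
\psi(u_k)-\psi(\widetilde u_k)=h[\chi_1(u_k)-\chi_1(\widetilde u_k)]+(u_k-\widetilde u_k)\int_0^1\chi_2\bigl(\widetilde u_k+v(u_k-\widetilde u_k)\bigr)\,dv .
\]
The integral is a uniform limit of Riemann sums, so it lies in $\cG$. The difference thus belongs to $2h\cG+\cG A_\theta$, where $A_\theta=\{u_k-\widetilde u_k\}_{k\le m}$.

All the $\widetilde u_k$ come from one network, so $A_\theta\subset E_l(\theta)-E_l(\widetilde\theta)$ and $|\bA|_\gamma\le C$. On the cell we also have $d_0(\bA)\le C\ell_mh$. Lemma~\ref{lem:prod} with $\gamma'=t/D$ gives
\[
d_{CM}(2h\cG+\cG\bA)\le C\ell_m^C\bigl(hM^{-t/D}+N^{\gamma-t/D}M^{-\gamma}+N^{-t/D}h\bigr)\le C\ell_m^C\,m^{\gamma-t/D}M^{-\gamma}.
\]
Finally, $m^{-1/2}\sum_k\|\psi_k\|\le1$, so taking convex hulls gives the same bound for $m^{-1/2}\sum_k[\psi_k(u_k)-\psi_k(\widetilde u_k)]$. With Step~1 this proves \eqref{eq:block2}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:entropy}}\label{app:entropy}

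\begin{proof}
In cases (a)--(c), put $\gamma=s-1/2\in(0,\tau]$. We first show that
\begin{equation}\label{eq:goal}
|\bE_L|_\gamma\le CA^s .
\end{equation}
The set $E_1(\theta)$ does not depend on $\theta$, and \eqref{eq:interp} gives $|\bE_1|_\tau\le C$. Suppose that $|\bE_l|_\gamma\le C$.

\emph{Decomposition of the next layer.} Order the units in \eqref{eq:units} so that $a_1\ge a_2\ge\cdots$. Then $a_k\le k^{-1/2}$. For dyadic $m\le D_l$ let $I_m=\{m,\dots,2m-1\}$, padding the last block with zero units. For $k\in I_m$, the function $u_k=\sqrt m\,z_k^{(l)}$ lies in $E_l(\theta)$. Given $\sum_k\phi_k(z_k^{(l)})\in E_{l+1}(\theta)$, Lemma~\ref{lem:scale} with $a=m^{-1/2}$ yields
\[
\phi_k\bigl(z_k^{(l)}\bigr)=\sum_{r=1}^pc_{kr}u_k^r+m^{-\tau/2}\psi_k(u_k),\qquad\|\psi_k\|\le C\|\phi_k\| .
\]
Here $c_{k1}u_k\in Ca_k\|\phi_k\|E_l(\theta)$ and $\sum_ka_k\|\phi_k\|\le1$. For $r\ge2$, Cauchy--Schwarz gives $\sum_{k\in I_m}|c_{kr}|\le Cm^{-\omega/2}$. Hence
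\begin{equation}\label{eq:decomp}
E_{l+1}(\theta)\subset CE_l(\theta)+C\sum_m m^{-\omega/2}\sum_{r=2}^p\aco\{u_k^r:k\in I_m\}+C\sum_m m^{(1-\tau)/2}F_{m,\theta},
\end{equation}
where $\bF_m$ is the family of Lemma~\ref{lem:block} for the block $I_m$.

Fix $M\ge1$. With budget $M$, the first term has error at most $CM^{-\gamma}$. In the second term, give block $m$ the budget $Mm^{-c}$, where $0<c\gamma<\omega/2$. These budgets sum to at most $CM$. By Lemma~\ref{lem:power}, the errors sum to at most
\[
CM^{-\gamma}\sum_m\ell_m^Cm^{c\gamma-\omega/2}\le CM^{-\gamma}.
\]
It remains to treat the third term of \eqref{eq:decomp}.

\emph{Case (a).} Here $\tau>3$ and
\[
\gamma=\frac{\tau-1}2+\frac{\tau+1}{2D}.
\]
Choose a noninteger $t$ with $(\tau+1)/2<t<\tau-1$. This is the only place where $\alpha>7/2$ is needed. Since $t<\tau\le D\gamma$, the bound \eqref{eq:block2} applies. Put
\[
m_*=M^{(D-1)/D},\qquad q_m=\min(m/m_*,\,m_*/m),\qquad b_0=\frac{t-(\tau+1)/2}D>0 .
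\]
The value of $\gamma$ gives the identities
\begin{align*}
m^{(1-\tau)/2}(m/M)^\tau&=(m/m_*)^{(\tau+1)/2}M^{-\gamma},\\
m^{(1-\tau)/2}M^{-\tau/D}&=(m_*/m)^{(\tau-1)/2}M^{-\gamma},\\
m^{(1-\tau)/2}m^{\gamma-t/D}&=m^{-b_0}.
\end{align*}
Give block $m$ the budget $Mw_m$, where $w_m=\max(q_m^c,m^{-c})\le1$ and $0<c\tau<\min\{(\tau-1)/2,b_0\}$. Over dyadic $m$ we have $\sum_mw_m\le C$. Replacing $M$ by $Mw_m$ multiplies the right side of \eqref{eq:block2} by at most $w_m^{-\tau}$. Therefore
\[
\sum_mm^{(1-\tau)/2}d_{Mw_m}(\bF_m)\le CM^{-\gamma}\sum_m\Bigl(q_m^{(\tau-1)/2-c\tau}+\ell_m^Cm^{c\tau-b_0}\Bigr)\le CM^{-\gamma}.
\]
Also $d_0(\bE_{l+1})\le C$, by \eqref{eq:hull} and Lemma~\ref{lem:width}(ii). Thus $|\bE_{l+1}|_\gamma\le C$, and \eqref{eq:goal} follows by induction.

\emph{Case (b).} Here $\gamma<(\tau-1)/2$. Use \eqref{eq:block1} with budgets $Mm^{-c}$. For small $c>0$ the errors sum to at most $CM^{-\gamma}\sum_mm^{(1+c)\gamma-(\tau-1)/2}\le CM^{-\gamma}$. The induction closes as before.

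\emph{Case (c).} Here $\gamma=\tau$, and only the step from $l=1$ is needed. Use \eqref{eq:block1} with budgets $M(m/D_1)^{1/2}$, which sum to at most $CM$. The errors sum to at most
\[
CM^{-\tau}D_1^{\tau/2}\sum_{m\le D_1}m^{1/2}\le CD_1^{(\tau+1)/2}M^{-\tau}=CA^\alpha M^{-\tau}.
\]
This proves \eqref{eq:goal} in all three cases.

\emph{From \eqref{eq:goal} to entropy.} By Lemma~\ref{lem:code}, $\cU_L$ splits into at most $e^K$ sets $\cU$ with $\rho(\cU-\cU)\le CA^sK^{-\gamma}$. Sudakov's inequality gives $\log\mathcal N(\delta,\cU,L^2(Q))\le C\rho(\cU-\cU)^2/\delta^2$. Hence
\[
\log\mathcal N(\delta,\cU_L,L^2(Q))\le K+CA^{2s}K^{1-2s}\delta^{-2}.
\]
Take $K=A\delta^{-1/s}$ and apply \eqref{eq:reduce}.

\emph{Case (d).} We cover one layer at a time, as in \citet{zhang2024}. Fix the output $z$ of a normalized network at layer $l-1$, and consider the operator $(\phi_k)\mapsto\sum_k\phi_k(z_k)$ from $H^\alpha(\RR)^{D_{l-1}}$ to $L^2(Q)$. Its Hilbert--Schmidt norm is at most $C\sqrt{D_{l-1}}$. By \eqref{eq:interp}, it is within $C\sqrt{D_{l-1}}K^{-\tau}$ in that norm of an operator of rank at most $CKD_{l-1}$. Its $j$th singular value is therefore at most $C(D_{l-1}/j)^\alpha$.

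Repeating each singular value $D_l$ times, we see that the possible outputs of layer $l$ lie in an ellipsoid of $L^2(Q;\RR^{D_l})$ with semiaxes at most $C(D_{l-1}D_l/j)^\alpha$. An ellipsoid with semiaxes at most $(a/j)^\alpha$ has entropy at most $Ca\delta^{-1/\alpha}$ \citep{carl1981}. Choose the net points among the possible outputs, and continue from each of them. Normalized layers are $1$-Lipschitz for the Euclidean norm, so the errors add. Thus
\[
\log\mathcal N(L\delta,\cU_L,L^2(Q))\le C\delta^{-1/\alpha}\sum_lD_{l-1}D_l ,
\]
and \eqref{eq:reduce} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}

\begin{proof}
Take $(A,s)$ from Theorem~\ref{thm:entropy} and put $r_n=(A/n)^{2s/(2s+1)}$. The four cases give the four stated rates. We use the offset argument of \citet{liang2015}, writing $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ for the empirical inner product and norm.

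Let $\cG$ be any class that satisfies the entropy bound of Theorem~\ref{thm:entropy}, and fix $c>0$. Conditionally on the design,
\begin{equation}\label{eq:offset}
\EE\sup_{g\in\cG}\bigl\{\langle\xi,g\rangle_n-c\|g\|_n^2\bigr\}\le Cr_n .
\end{equation}
Indeed, let $\delta^2=r_n$ and let $g^\circ$ be the point nearest to $g$ in a minimal $\delta$-net. Then $\|g\|_n^2\ge\|g^\circ\|_n^2/2-\delta^2$. Each variable $Z=\langle\xi,g^\circ\rangle_n-c\|g^\circ\|_n^2/2$ satisfies $\EE e^{cnZ/\sigma^2}\le1$, so their maximum has mean at most $CA\delta^{-1/s}/n=Cr_n$. Since $s>1/2$, Dudley's entropy integral bounds $\EE\sup_g\langle\xi,g-g^\circ\rangle_n$ by $C\sqrt{A/n}\,\delta^{1-1/(2s)}=Cr_n$. The same proof applies with Rademacher signs $\xi_i'$ in place of $\xi_i$.

Put $\widehat g=\widehat\eta-\eta$ and
\[
T_1(g)=\|g\|_2^2-2\|g\|_n^2,\qquad T_2(g)=4\langle\xi,g\rangle_n-\|g\|_n^2 .
\]
Then
\[
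\|\widehat g\|_2^2=T_1(\widehat g)+2T_2(\widehat g)+4\bigl[\|\widehat g\|_n^2-2\langle\xi,\widehat g\rangle_n\bigr].
\]
By the definition of $\widehat\theta$, the bracket has mean at most $\|\eta_\theta-\eta\|_2^2+J(\theta)+1/n$ for each $\theta\in\Theta$. It remains to bound $\EE T_1(\widehat g)$ and $\EE T_2(\widehat g)$ by $Cr_n$.

We have $\widehat g\in\RR+(\cF_0-\eta)$, and $\cF_0-\eta$ is uniformly bounded by a constant $b_1$. Let $\cG=[-10b_1,10b_1]+(\cF_0-\eta)$. This class and the class of its squares satisfy the entropy bound.

Consider $g=a+g_0$ with $g_0\in\cF_0-\eta$ and $|a|>10b_1$. Then $T_1(g)\le(|a|+b_1)^2-2(|a|-b_1)^2\le0$. Also $g=a'+g'$, where $g'\in\cG$ has everywhere the sign of the constant $a'$. Hence $\|g\|_n^2\ge a'^2+\|g'\|_n^2$, and $T_2(g)\le T_2(g')+4\langle\xi,1\rangle_n^2$. By \eqref{eq:offset}, $\EE T_2(\widehat g)\le Cr_n+4\sigma^2/n\le Cr_n$.

For $T_1$, adjoin $0$ to $\cG$, so that $T_1(\widehat g)\le\sup_{\cG}T_1$. Write $T_1(g)=\frac32(\|g\|_2^2-\|g\|_n^2)-\frac12(\|g\|_2^2+\|g\|_n^2)$ and symmetrize with an independent sample. This gives
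\[
\EE\sup_{g\in\cG}T_1(g)\le\EE\sup_{g\in\cG}\bigl\{3\langle\xi',g^2\rangle_n-\|g\|_n^2\bigr\}.
\]
Since $\|g\|_n^2\ge\|g^2\|_n^2/(11b_1)^2$, the right side is at most $Cr_n$, by \eqref{eq:offset} applied to the squares.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Put
\[
R=n^{1/(2\alpha+1)},\qquad m=\min(D_1,\lfloor W_n\rfloor),\qquad N=\lceil R/\sqrt m\,\rceil .
\]
Since $W_n=R^{2(D-1)/(D+1)}$, we have $N\ge R^{2/(D+1)}$, $N^{D-1}\ge m$ and $R\le\sqrt m\,N\le2R$. Choose distinct vectors
\[
w_1,\dots,w_m\in\{1\}\times\{0,1/N,\dots,(N-1)/N\}^{D-1}.
\]
The vectors $\pm jw_k$, for integers $N\le j<2N$ and $k\le m$, are $1$-separated in the maximum norm.

\emph{Near orthogonality.} We follow the method of \citet{ingham1936}. Fix nonzero smooth compactly supported functions $0\le\varphi_-\le\mathbf 1_\Omega\le\varphi_+$. For $T\ge1$, consider the Gram matrix of the exponentials $e^{\pm iTj\langle w_k,x\rangle}$ under either weight $\varphi\in\{\varphi_-,\varphi_+\}$. Its diagonal entries equal $\int\varphi$. By separation and the rapid decay of $\widehat\varphi$, its absolute off-diagonal row sums are $O(T^{-D-1})$. So, for a large $T$ depending only on $D$,
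\begin{equation}\label{eq:riesz}
\Bigl\|\sum_{k,j}v_{kj}\cos(Tj\langle w_k,\cdot\rangle)\Bigr\|_2^2\asymp\sum_{k,j}v_{kj}^2\qquad\text{for all real }v_{kj}.
\end{equation}
For a small constant $c_0>0$ and $v\in\{0,1\}^{mN}$, define
\[
f_v(x)=c_0n^{-1/2}\sum_{k,j}v_{kj}\cos(Tj\langle w_k,x\rangle).
\]
Since $mN\le2R^2\le2\sqrt n$, we have $\|f_v\|_\infty\le2c_0$.

\emph{Realization by a network.} Fix $\iota,\vartheta\in C_c^\infty(\RR)$ with $\iota(z)=z$ on $[-1,1]$ and $\vartheta=1$ on $[0,D]$. Choose $c_1\in(0,1]$ with $c_1\sqrt D\,\|\iota\|_{\HK}\le b$, and put $a=c_1/\sqrt m$. For $k\le m$, $i\le D$ and $3\le l\le L$, set
\[
\phi^{(1)}_{ki}=aw_{ki}\,\iota,\qquad
\phi^{(2)}_{1k}(z)=\frac{c_0c_1^{2-L}}{\sqrt n}\,\vartheta(z/a)\sum_jv_{kj}\cos(Tjz/a),\qquad
\phi^{(l)}_{11}=c_1\iota .
\]
Set all other links to zero. Every layer except the second has norm at most $b$.

Multiplication by $\vartheta$ is bounded from the periodic Sobolev space of order $\alpha$ to $H^\alpha(\RR)$. Hence $\vartheta\sum_jv_{kj}\cos(Tj\,\cdot)$ has squared norm at most $CN^{2\alpha+1}$. The dilation $z\mapsto z/a$ multiplies this by at most $Ca^{1-2\alpha}$. Therefore
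\[
\|\Phi^{(2)}\|^2\le Cc_0^2\,n^{-1}\,m\cdot m^{\alpha-1/2}N^{2\alpha+1}=Cc_0^2\,n^{-1}(\sqrt m\,N)^{2\alpha+1}\le Cc_0^2 .
\]
For small $c_0$ this is at most $b^2$, and the output $c_1^{2-L}f_v$ of layer two lies in $[-1,1]$. Each later layer then multiplies by $c_1$, so the network computes $f_v$.

\emph{Testing.} Since $mN\ge R\ge8$, the Varshamov--Gilbert lemma gives at least $2^{mN/8}$ nonzero vectors $v$ that differ from each other, and from $0$, in at least $mN/8$ coordinates. By \eqref{eq:riesz}, the corresponding functions have pairwise squared distances at least $cc_0^2mN/n$. The Kullback--Leibler divergences of their sample distributions from that of $f_0=0$ equal $n\|f_v\|_2^2/(2\sigma^2)\le Cc_0^2mN$. For small $c_0$, this is at most one tenth of the logarithm of the number of alternatives. Fano's method \citep[Theorem~2.5]{tsybakov2009} then bounds the minimax risk below by a constant times the squared separation:
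\[
\mathfrak M_n\ge c\,\frac{mN}n\ge c\,\frac{\sqrt m\,R}n\ge c'\sqrt{\min(D_1,W_n)}\;n^{-\frac{2\alpha}{2\alpha+1}}.\qedhere
\]
\end{proof}

\end{document}
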